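# A PERSISTENT AUGMENTED DUALITY GAP FOR COMPRESSED MODES AND SPARSE PCA WITH MANY COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local theory of the Riemannian augmented Lagrangian method (RALM) rests on a second-order condition at a single multiplier, such as manifold strong variational sufficiency. We ask whether this condition holds for almost all data in $\ell_1$-penalized trace minimization on the Stiefel manifold $\mathrm{St}(n,r)$, the model behind compressed modes and sparse PCA. For $r\le3$ it does, at some multiplier of every local minimizer. Our main result is that it does not when $r$ and $n/r$ are sufficiently large. On a nonempty open set of data matrices, the global minimizer is unique up to signed column permutations and has quadratic growth. Yet its local augmented duality gap is positive for every penalty $\rho$, and has exact order $1/\rho$ as $\rho\to\infty$. Suppose that the subproblems are minimized accurately over a small neighborhood of the solution and that the dual steps are comparable to the penalties. Then the RALM multipliers fail to converge from every initial value, and with bounded penalties the primal iterates stay away from the solution. The dimensions in the construction are very large.

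**Key words.** Stiefel manifold, strong variational sufficiency, augmented Lagrangian method, duality gap, compressed modes, sparse PCA

**MSC codes.** 90C30, 90C46, 49J52, 65K05

## 1. Introduction

We study the nonsmooth manifold problem

$$
\begin{array}{ll}\min & F(X):=\operatorname{tr}(X^\top HX)+\mu\|X\|_1\\ \text{s.t.} & X\in \mathrm{St}(n,r):=\{X\in\mathbb R^{n\times r}: X^\top X=I\},\end{array}\tag{1.1}
$$

where $H$ is symmetric, $\mu>0$, and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. When $H$ is a discretized Hamiltonian, (1.1) defines compressed modes [13]. When $-H$ is a covariance matrix, it is a standard model for sparse principal component analysis (PCA) [5].

Put $\varphi(X,u):=\operatorname{tr}(X^\top HX)+\mu\|X+u\|_1$. The augmented Lagrangian with penalty $\rho>0$ is

$$
l^\rho(X,y):=\inf_u\Big\{\varphi(X,u)-\langle y,u\rangle+\frac\rho2\|u\|^2\Big\},\tag{1.2}
$$

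and the RALM [18, 20] on a set $\mathcal U\subset\mathrm{St}(n,r)$ is the iteration

$$
X^{k+1}\approx\operatorname*{argmin}_{X\in\mathcal U}l^{\rho_k}(X,y^k),\qquad y^{k+1}=y^k+\tilde\rho_k\nabla_y l^{\rho_k}(X^{k+1},y^k),\qquad 0<\tilde\rho_k\le\rho_k.\tag{1.3}
$$

The purpose of the multiplier is to obtain convergence without letting $\rho_k\to\infty$.

In nonlinear programming, second-order sufficiency at one multiplier is enough for this purpose [8]. Rockafellar [15, 16] developed a theory for composite problems based on strong variational sufficiency; see also [2]. On manifolds, a linear rate was obtained in [19] when the multiplier is unique, and Zhou, Ding and Zhang [20] removed uniqueness by introducing manifold strong variational sufficiency. They showed that this condition is equivalent to positive definiteness of the generalized Hessians used by the semismooth Newton subproblem solver. They observed this positivity for compressed modes, conjectured that the condition holds in their test model, and checked an example with $n=4$ and $r=2$.

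Later results also assume regularity of the instance. Chen and Huang [4] verify clean intersection of sparsity patterns with the Stiefel manifold for up to three columns, and their fast local rate assumes second-order sufficiency. Fixed-penalty splitting methods converge under normal compatibility [17] or graph subtransversality [11].

It is natural to expect that second-order assumptions exclude only exceptional data. Anitescu [1] constructed a nonlinear program with quadratic growth and no locally convex augmented Lagrangian. However, Drusvyatskiy, Ioffe and Lewis [7] showed that semialgebraic composite problems become regular when both a linear term and the argument of the nonsmooth term are perturbed generically. Neither perturbation belongs to (1.1). Its data matrix is $H$, and the term containing $H$ is invariant under the rotations $X\mapsto XQ$. The question is therefore whether a generic $H$ suffices.

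We show that it suffices for $r\le3$, and that it does not when $r$ and $n/r$ are large. In the latter case we construct an open ball of matrices $H$ on which (1.1) has a global minimizer $\bar X$ with quadratic growth, while

$$
\frac c\rho\le F(\bar X)-\sup_y\inf_{X\in\mathcal U}l^\rho(X,y)\le\frac C\rho\qquad(\rho\ge1)\tag{1.4}
$$

for every neighborhood $\mathcal U$ of $\bar X$, with $c,C>0$ independent of $\rho$. Thus the best multiplier has a gap of the same order as the pure penalty choice $y=0$. The gap remains positive for every augmenting function that is $o(\|u\|)$. Hence no weakening of variational sufficiency can give a local saddle point theory that covers almost all instances of (1.1). The iteration (1.3) itself fails when its subproblems are minimized near $\bar X$. The difficulty is specific to multipliers: $F$ has Kurdyka–Łojasiewicz exponent $1/2$ at $\bar X$, the property that gives Riemannian proximal gradient methods a linear rate [10].

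The proof first embeds an example of the kind in [1] into the problem of finding an orthonormal basis of least $\ell_1$ norm in a fixed subspace. Further columns are then added whose zero pattern forces this subspace to stay *exactly* fixed when $H$ varies. Encoding arithmetic in geometric relations is an idea familiar from Mnëv's theorem [12], and the link between augmented duality and the value function is due to Rockafellar [14].

Section 2 fixes notation. Section 3 reduces strong variational sufficiency for generic $H$ to a condition on rotations and settles $r\le3$. Section 4 contains the construction. The duality gap and the RALM are treated in Section 5, and the second-order behavior of the subproblem in Section 6. Section 7 concludes.

## 2. Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, $e_i$ for coordinate vectors and $\mathbf 1$ for the vector of ones. The orthogonal group is $\mathrm O(r)$, and $\mathcal P_r$ is its subgroup of signed permutations. Note that $F(X\Sigma)=F(X)$ for $\Sigma\in\mathcal P_r$.

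The tangent space of $\mathrm{St}(n,r)$ at $X$ is $T_X=\{\xi:X^\top\xi+\xi^\top X=0\}$, with orthogonal projector $\Pi_X$. It contains the space of rotations $V_X:=\{X\Omega:\Omega^\top=-\Omega\}$.

Let $L(X,y):=\operatorname{tr}(X^\top HX)+\langle y,X\rangle$. Since $\mu\|\cdot\|_1$ is the support function of a box,

$$
l^\rho(X,y)=\max_{\|z\|_\infty\le\mu}\Big\{L(X,z)-\frac1{2\rho}\|z-y\|^2\Big\}.\tag{2.1}
$$

The maximizer $\hat y$ is obtained by clipping the entries of $y+\rho X$ to $[-\mu,\mu]$, and

$$
\nabla_Xl^\rho=2HX+\hat y,\qquad \rho\nabla_yl^\rho=\hat y-y,\qquad \hat y\in\mu\,\partial\|\cdot\|_1\big(X+(y-\hat y)/\rho\big).\tag{2.2}
$$

A *multiplier* at $X$ is a matrix $y\in\mu\partial\|X\|_1$ such that $2HX+y=X\Lambda$ for some symmetric $\Lambda$. Every local minimizer has one. The Riemannian Hessian of $L(\cdot,y)$ at $X$ is then the form $q(\xi,\zeta)=2\langle\xi,H\zeta\rangle-\langle\xi,\zeta\Lambda\rangle$ on $T_X$. On rotations it does not involve $H$:

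$$
q(X\Omega,X\Omega)=-\operatorname{tr}(\Omega^\top\Omega X^\top y).\tag{2.3}
$$

**Definition 2.1.** *The manifold strong second-order sufficient condition (M-SSOSC) holds at $X$ for the multiplier $y$ if $q$ is positive definite on*

$$
\mathcal T(X,y):=\{\xi\in T_X:\ \xi_{ij}=0\text{ whenever }|y_{ij}|<\mu\}.
$$

We use two facts from [20, Proposition 4.2, Theorem 4.7 and Section 7.2]. First, manifold (strong) variational sufficiency at $(X,y)$ under a retraction $R_X$ means that, for some $\rho$, the functions $l^\rho(R_X(\cdot),y')$ are (strongly) convex near $0$ for all $y'$ near $y$. In particular it makes $X$ a local minimizer of $l^\rho(\cdot,y)$, with value $F(X)$. Second, for (1.1) the strong version is equivalent to the M-SSOSC.

For a vector $z$, put $\operatorname{tail}(z):=\|z\|_1-\|z\|_\infty$. From $\|z\|^2\le\|z\|_\infty\|z\|_1$ we get

$$
\|z\|\le\|z\|_\infty+\tfrac12\operatorname{tail}(z),\qquad\text{that is,}\qquad \operatorname{tail}(z)\le2(\|z\|_1-\|z\|).\tag{2.4}
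$$

So a unit vector $z$ has an entry of modulus at least $2-\|z\|_1$, and lies within $\ell_1$ distance $3(\|z\|_1-1)$ of a signed coordinate vector.

We also use standard facts on semialgebraic sets [3]: finite partitions into smooth manifolds, Sard's theorem, and the bound on the dimension of a set by those of its projection and its fibers.

## 3. The rotation problem and generic data

We call $X$ *rotationally sharp* if the directional derivative of $\|\cdot\|_1$ at $X$ is positive in every nonzero direction of $V_X$. The next theorem says that a generic $H$ removes all degeneracy except that of the rotation problem $\min_Q\|XQ\|_1$. Its proof uses Sard's theorem in the spirit of [7].

**Theorem 3.1.** *Fix $n\ge r$ and $\mu>0$. For all $H$ outside a closed set of measure zero, every local minimizer $X$ of (1.1) has the following properties.*

*(i) The M-SSOSC holds for a multiplier $y$ if and only if the form (2.3) is positive definite on $\mathcal T(X,y)\cap V_X$.*

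*(ii) If $X$ is rotationally sharp, then the M-SSOSC holds for some multiplier.*

*Proof.* (i) Consider the semialgebraic set of triples $(X,y,H)$ in which $y$ is a multiplier at $X$. Partition it into finitely many smooth semialgebraic manifolds on which the signs of $X_{ij}$ and $\mu\pm y_{ij}$ are constant. Exclude the closure of the set of critical values of their projections to $H$.

Through each remaining triple there is a smooth local section $H'\mapsto(X(H'),y(H'))$ within its manifold. Let $(\dot X,\dot y)$ be its derivative in a direction $\dot H$, and write $\mathcal T=\mathcal T(X,y)$. Constancy of the signs gives $\dot X\in\mathcal T$ and $\dot y\perp\mathcal T$. Differentiating $2HX+y=X\Lambda$ therefore yields

$$
q(\dot X,\xi)=-2\langle\dot HX,\xi\rangle\qquad\forall\,\xi\in\mathcal T.
$$

The right side vanishes for all $\dot H$ exactly when $\xi X^\top+X\xi^\top=0$, that is, when $\xi\in V_X$. So the subspace $\mathcal S$ of all $\dot X$ has $q$-orthogonal complement $\mathcal T\cap V_X$ in $\mathcal T$. At the points $X(H')$ the original objective $F$ agrees with $L(\cdot,y)$. Local minimality thus gives $q\ge0$ on $\mathcal S$.

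Suppose $q$ is positive definite on $\mathcal T\cap V_X$. The kernel of $q|_{\mathcal T}$ lies in this subspace and is therefore trivial. Also $\mathcal S\cap V_X=\{0\}$, because $q$ vanishes there. Hence $\mathcal T=\mathcal S\oplus(\mathcal T\cap V_X)$, and the sum is $q$-orthogonal. The form $q|_{\mathcal T}$ is then semidefinite and nondegenerate, so it is definite. The converse is immediate.

(ii) Partition $\mathrm{St}(n,r)$ into finitely many smooth semialgebraic manifolds with constant sign pattern. Let $X$ be a rotationally sharp point of one of them, $\mathcal M$. Let $\Gamma=\Pi_X(\mu\partial\|X\|_1)$, and let $V'$ be the orthogonal complement of $V_X$ in $T_X$.

Differences of elements of $\Gamma$ are orthogonal to $T_X\mathcal M$, so $\dim\Gamma\le\dim T_X-\dim\mathcal M$. Sharpness says that $0$ is interior to the projection of $\Gamma$ onto $V_X$. Hence $V'$ meets $\operatorname{ri}\Gamma$, and

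$$
\dim(V'\cap\Gamma)=\dim\Gamma-\dim V_X\le\dim V'-\dim\mathcal M.
$$

The set $V'\cap(\Gamma\setminus\operatorname{ri}\Gamma)$ is the relative boundary of $V'\cap\Gamma$, so its codimension in $V'$ exceeds $\dim\mathcal M$. The linear map $H\mapsto-2\Pi_X(HX)$ has range $V'$. Letting $X$ vary, we see that the matrices $H$ sent into one of these boundaries form a semialgebraic set of positive codimension. Exclude its closure.

A rotationally sharp local minimizer now satisfies $-2\Pi_X(HX)\in\operatorname{ri}\Gamma=\Pi_X(\operatorname{ri}\mu\partial\|X\|_1)$. So it has a multiplier with $|y_{ij}|<\mu$ whenever $X_{ij}=0$. For $X\Omega\in\mathcal T(X,y)$, the directional derivative of $\mu\|\cdot\|_1$ is $\langle y,X\Omega\rangle$, which is zero because $X^\top y$ is symmetric. Thus $\mathcal T(X,y)\cap V_X=\{0\}$, and (i) applies. ∎

The planar case of the next proposition is essentially the observation on Givens rotations in [9].

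**Proposition 3.2.** *If $r\le3$, every local minimizer of (1.1) is rotationally sharp.*

*Proof.* Otherwise there is a skew $\Omega\ne0$ with $\|X(I+s\Omega)\|_1=\|X\|_1$ for small $s>0$. Order the columns $x_j$ of $X$ so that $\nu_j=\|x_j\|_1$ is nondecreasing, and put $M=\Omega^\top\Omega$. The columns $x_j(s)$ of $X(I+s\Omega)$ have Gram matrix $I+s^2M$. Orthonormalizing them in order gives a rotation $XQ(s)$ with columns

$$
\big(1-\tfrac12s^2M_{jj}\big)x_j(s)-s^2\sum_{i<j}M_{ij}x_i(s)+O(s^4).
$$

By the triangle inequality,

$$
\|XQ(s)\|_1\le\|X\|_1-\tfrac12s^2\Delta+O(s^3),\qquad \Delta:=\sum_j\nu_jM_{jj}-2\sum_{i<j}\nu_i|M_{ij}|.\tag{3.1}
$$

Local minimality requires $\Delta\le0$. This is impossible for $r=2$, where $M$ is a positive multiple of $I$. For $r=3$, put $(a,b,c)=(|\Omega_{12}|,|\Omega_{13}|,|\Omega_{23}|)$. Then

$$
\Delta=\nu_1(b-c)^2+\nu_1(a-c)^2+\nu_2(a-b)^2+(\nu_3-\nu_2)b^2+(\nu_2+\nu_3-2\nu_1)c^2.
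$$

Hence $\Delta=0$ and $a=b=c>0$, so every $M_{ij}$ is nonzero.

If the supports of $x_i$ and $x_j$ meet for some $i<j$, orthogonality provides a row in which $x_j$ and $-M_{ij}x_i$ have opposite signs. Then (3.1) improves by a positive multiple of $s^2$, a contradiction. If all supports are disjoint, the directional derivative along $X\Omega$ is $\sum_{i\ne j}\nu_i|\Omega_{ij}|>0$, again a contradiction. ∎

**Corollary 3.3.** *Let $r\le3$ and $\mu>0$. For almost every $H$, manifold strong variational sufficiency holds at every local minimizer of (1.1) for some multiplier.*

## 4. Realization of composite problems on open sets of data

Fix polynomials $p_0,\dots,p_J$, $J\ge1$, with rational coefficients, and set

$$
h(t):=p_0(t)+\sum_{i=1}^J|p_i(t)|,\qquad t\in\mathcal B:=[-1,1]^d.
$$

A function on $\mathcal B$ is *admissible* if it is a constant multiple, possibly zero, of one of $p_1,\dots,p_J$, or if it has no zero in $\operatorname{int}\mathcal B$. We shall realize $h$ inside (1.1) by matrices with admissible entries. This control of the individual entries will give access to the multipliers in Section 5.

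### 4.1. Realization in the rotation problem

A *column form* on $\mathrm O(\tau)$ is a function $R\mapsto\langle\alpha,Re_b\rangle+\beta$ with $\alpha\in\mathbb Q^\tau$, $\beta\in\mathbb Q$ and $1\le b\le\tau$.

**Lemma 4.1.** *There is $\tau$ such that, for every neighborhood of $I$ in $\mathrm O(\tau)$, there is a smooth embedding $t\mapsto R(t)$ of $\mathcal B$ into that neighborhood with the following properties.*

*(i) There are column forms $\ell_i$ with $\ell_i(R(t))=p_i(t)$ for $0\le i\le J$.*

*(ii) There is a function $V$ on $\mathrm O(\tau)$, equal to a constant plus a sum of absolute values of column forms, such that $V(R(t))=0$ and $V(R)\ge c\operatorname{dist}(R,R(\mathcal B))$ for some $c>0$. Each of these forms is admissible along $R(t)$.*

*Proof.* Take a variable $x_\alpha$ for each monomial $t^\alpha$ with $1\le|\alpha|\le\max(1,\max_i\deg p_i)$, and write $x_i$ for the variable of $t_i$. We build a matrix $Y$ with one first column and two further columns for each $|\alpha|\ge2$. For each $\alpha$, one row has $x_\alpha$ in the first column. For each $|\alpha|\ge2$, fix a factorization $t^\alpha=t_it^\beta$ and take new variables $\lambda_\alpha,\lambda'_\alpha$. Add six rows whose entries in the first column and the two columns of $\alpha$ are

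$$
\begin{bmatrix}x_i&1&x_\beta&x_\alpha&0&0\\-1&\lambda_\alpha&0&0&\lambda_\alpha&1\\0&0&\lambda'_\alpha&-1&1&-\lambda'_\alpha\end{bmatrix}^{\!\top}.
$$

All other entries are zero. Each column ranges over a rational affine subspace, and different columns involve different variables. The inner products of distinct columns are zero or are among

$$
\lambda_\alpha-x_i,\qquad\lambda_\alpha-\lambda'_\alpha,\qquad x_\beta\lambda'_\alpha-x_\alpha.\tag{4.1}
$$

So the columns are orthogonal exactly when $x_\alpha=t^\alpha$ and $\lambda_\alpha=\lambda'_\alpha=t_i$, where $t=(x_1,\dots,x_d)$. Call this matrix $Y(t)$.

Let $\tau$ be the number of columns plus the number of rows of $Y$. Partition $R\in\mathrm O(\tau)$ into blocks so that $R_{21}$ has the size of $Y$. For small rational $\sigma\in(0,1/2)$, the strictly lower triangular part of $R$ is a smooth bi-Lipschitz chart on $\{\|R-I\|_\infty\le2\sigma\}$. Let $R(t)$ be the point whose coordinates are $R_{21}=\delta Y(t)$ and zeros elsewhere. Here $\delta>0$ is rational and so small that $\|R(t)-I\|_\infty<\sigma$ and $R(t)$ lies in the prescribed neighborhood. The block $R_{11}(t)$ is triangular with orthogonal columns and positive diagonal, hence diagonal. All the monomials appear in the first column, which gives (i).

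Put $\chi(s)=|s-1|+|s+1|-2=2\operatorname{dist}(s,[-1,1])$. Let $V$ be the sum of the following terms:

- the absolute values of the off-diagonal entries of $R_{11}$ and the strictly lower triangular entries of $R_{22}$;
- the absolute residuals of affine equations saying that each column of $R_{21}/\delta$ has the form prescribed for $Y$;
- $\chi((R-I)_{ab}/\sigma)$ for all $a,b$, and $\chi(x_i)$ for all $i$, with $x_i$ read from $R_{21}/\delta$.

Then $V(R(t))=0$, and the forms involved are admissible. It remains to prove the lower bound, and we may assume $V(R)\le1$. Then $R$ lies in the chart, and $R_{21}/\delta$ is within $O(V)$ of a matrix $Y$ of the prescribed form. Since $R_{21}^\top R_{21}=I-R_{11}^\top R_{11}$, the quantities (4.1) are $O(V)$. Induction on $|\alpha|$ gives $Y=Y(t)+O(V)$ for some $t\in\mathcal B$. Thus the coordinates of $R$ and $R(t)$ differ by $O(V)$. ∎

To turn column forms into entries of a matrix, we need $D$ vectors whose cheapest isometric copy uses $D+1$ coordinates. Fix

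$$
K=200,\qquad D=K^2,\qquad\varepsilon=1/K.
$$

**Lemma 4.2.** *Let $k\ge D+1$ and $Z_*=[\varepsilon\mathbf 1,\ I_D,\ 0]\in\mathbb R^{D\times k}$. There is $c>0$ such that every $Z\in\mathbb R^{D\times k}$ with $ZZ^\top=I+\varepsilon^2\mathbf 1\mathbf 1^\top$ satisfies*

$$
\|Z\|_1\ge D+K+c\operatorname{dist}(Z,Z_*\mathcal P_k).
$$

*Proof.* Put $\delta=\|Z\|_1-D-K$. These matrices form a bounded set, so we may assume $\delta\le1$. Let $z_j$ be the columns and $\delta_j=\|z_j\|_1-\|z_j\|$. The singular values of $Z$ lie in $[1,\sqrt2]$. Hence $\|z_j\|\le\sqrt2$ and $\sum_j\|z_j\|\ge\|Z\|_*\ge D$, which gives $\sum_j\delta_j\le K+1$.

The off-diagonal entries of $z_jz_j^\top$ have absolute sum $\|z_j\|_1^2-\|z_j\|^2\le\delta_j(\delta_j+3)$. Those of $ZZ^\top$ sum to $K^2-1$. Let $z=z_0$ be a column with the largest $\delta_j$. Then $K^2-1\le(K+1)(\delta_0+3)$, so $\delta_0\ge K-4$ and $\delta':=\sum_{j\ne0}\delta_j\le5$. Consequently

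$$
\Delta:=\sum_{i\ne l}|z(i)z(l)-\varepsilon^2|\le\sum_{j\ne0}\delta_j(\delta_j+3)\le8\delta'\le40.
$$

Change the sign of $z$ so that $s=\langle\mathbf 1,z\rangle\ge0$. Then $s^2\ge K^2-41$, so $\psi(x)=x(s-x)$ has derivative at least $190$ on $[-\sqrt2,\sqrt2]$. Let $b\in(0,1)$ solve $\psi(b)=\varepsilon^2(D-1)$. As $\psi(z(i))=\sum_{l\ne i}z(i)z(l)$, we have $\sum_i|\psi(z(i))-\psi(b)|\le\Delta$. Therefore $|s-Db|\le\|z-b\mathbf 1\|_1\le\Delta/190$. The equation for $b$ reads $(D-1)(\varepsilon^2-b^2)=b(s-Db)$, so $(D-1)|b-\varepsilon|\le\Delta/190$. It follows that

$$
w:=\|z-\varepsilon\mathbf 1\|_1\le\Delta/64\le\delta'/8.
$$

Let $Z'$ consist of the other columns. Then $Z'Z'^\top=I+E$, where $E=\varepsilon^2\mathbf 1\mathbf 1^\top-zz^\top$ has $\|E\|_*\le(1+\sqrt2)w\le3w$. Since $\sqrt{1+x}\ge1-|x|$ for $x\ge-1$, we get $\|Z'\|_*\ge D-3w$. Thus

$$
\|Z\|_1=\|z\|_1+\delta'+\sum_{j\ne0}\|z_j\|\ge K-w+\delta'+D-3w,
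$$

and $\delta\ge\delta'/2\ge4w\ge0$.

Finally, row $i$ of $Z'$ has norm within $2|z(i)-\varepsilon|$ of $1$, and $\|Z'\|_1\le D+\delta+w$. By (2.4), the tails of these rows sum to at most $2(\delta+3w)\le4\delta$. So each row is within $O(\delta)$ of a signed coordinate vector. For small $\delta$ these coordinates are distinct, because $Z'Z'^\top=I+O(\delta)$. This proves the bound for small $\delta$, and boundedness gives it in general. ∎

**Proposition 4.3.** *There are $A\in\mathrm{St}(m,k)$, a smooth embedding $Q:\mathcal B\to\mathrm O(k)$, and constants $a_0\in\mathbb R$ and $\eta,c>0$ with the following properties. The matrix $A$ has no zero row and its range is defined over $\mathbb Q$. The entries of $AQ(t)$ are admissible, and $\|AQ(t)\|_1=a_0+\eta h(t)$. For every $Q\in\mathrm O(k)$ there are $t\in\mathcal B$ and $\Sigma\in\mathcal P_k$ with*

$$
\|AQ\|_1\ge a_0+\eta h(t)+c\|Q\Sigma-Q(t)\|.\tag{4.2}
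$$

*Proof.* Take $\tau$ from Lemma 4.1 and $k=\tau(D+1)$. Split $\mathbb R^k$ into $\tau$ blocks with bases $e_{b0},\dots,e_{bD}$, and define

$$
a_{bi}=e_{bi}+\varepsilon e_{b0}\quad(1\le i\le D),\qquad\omega_b=e_{b0}-\varepsilon\sum_{i=1}^De_{bi}.
$$

Let $A_0$ have rows $a_{bi}^\top$ and $U$ have columns $\omega_b$. Then $A_0U=0$ and $U^\top U=2I$. The orthogonal matrices satisfying $A_0Q=A_0$ are exactly

$$
Q_R=I+\tfrac12U(R-I)U^\top,\qquad R\in\mathrm O(\tau).
$$

*Step 1: restriction to the matrices $Q_R$.* We claim that, for some $c>0$,

$$
\|A_0Q\|_1-\|A_0\|_1\ge c\min_{R,\Sigma}\|Q\Sigma-Q_R\|.\tag{4.3}
$$

Denote the left side by $\delta$. Lemma 4.2 applies to each of the $\tau$ row blocks of $A_0Q$. So $\delta\ge0$, and block $b$ is within $O(\delta)$ of some $Z_b\in Z_*\mathcal P_k$. We may assume that $\delta$ is small. For $b\ne b'$ the product $Z_bZ_{b'}^\top$ is $O(\delta)$ and has finitely many possible values, so it vanishes.

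Suppose that $Z_b$ and $Z_{b'}$ are both nonzero in exactly $j$ columns. Any $D$ columns of $[\varepsilon\mathbf 1,I]$ are independent. The two restrictions to these $j$ columns therefore have orthogonal row spaces of dimension $\min(j,D)$. Hence $2\min(j,D)\le j\le D+1$, and $j=0$. Thus $A_0Q\Sigma=A_0+O(\delta)$ for some $\Sigma$. By orthogonality, $Q\Sigma$ is block diagonal up to $O(\delta)$ with respect to $\operatorname{range}U$ and its complement, and (4.3) follows.

*Step 2: rows representing column forms.* For rational $\alpha,\beta\in\mathbb R^\tau$ and a large integer $N_0$, let

$$
a=U\alpha+\sum_{b,i}\big((-1)^iN_0+\beta_b/K\big)a_{bi}.
$$

Put $s_b=\langle\alpha,Re_b\rangle$. The entries of $a^\top Q_R$ in block $b$ are $s_b+\beta_b$ and $(-1)^iN_0+\beta_b/K-\varepsilon s_b$, $1\le i\le D$. The latter never vanish, and their absolute values sum to $DN_0$ because $D$ is even.

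Take two such rows with the same $\alpha$ and the same $\beta_b$ in one block $b$. In every other block give them large offsets of opposite signs. Together they contribute $2|s_b+\beta_b|$ plus a constant to the $\ell_1$ norm, and only their two entries $s_b+\beta_b$ can vanish. So the absolute value of any column form is represented up to a constant. By taking $\beta_b$ large, the form itself is represented as well, with no vanishing entries.

*Step 3: assembly.* Choose a rational matrix $A_2$ with no zero entry such that $I_k$ is interior to the convex cone generated by the matrices $aa^\top$, where $a^\top$ runs over its rows. This is possible because such vectors $a$ are dense. For $R$ near $I$, the matrix $A_2Q_R$ has the signs of $A_2$, and $\|A_2Q_R\|_1$ equals a sum $\ell(R)$ of column forms. Apply Lemma 4.1 to this neighborhood and put $Q(t)=Q_{R(t)}$. By Step 2, for each positive integer $N_1$ there is a rational $A_1$ with

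$$
\|A_1Q_R\|_1=\text{const}+\ell_0(R)+\sum_{i\ge1}|\ell_i(R)|-\ell(R)+N_1V(R).
$$

Up to a constant, $\|A_1Q_R\|_1+\|A_2Q_R\|_1$ is $N_1V(R)$ plus a Lipschitz function that does not depend on $N_1$ and equals $h(t)$ at $R(t)$. For large $N_1$ it is therefore at least that constant plus $h(t)+\|R-R(t)\|$, where $R(t)$ is nearest to $R$. Now stack $N_2A_0$, $A_1$ and $A_2$. By (4.3) and the same Lipschitz argument, for a large integer $N_2$ the resulting rational matrix has all the asserted properties, with $\eta=1$, except orthonormality.

*Step 4: normalization.* Let $a_i^\top$ be its rows. By the choice of $A_2$, the equation $\sum_iw_ia_ia_i^\top=I$ has a solution with all $w_i>0$, and hence a positive rational solution. Choose a positive integer $N_3$ such that each $n_i=N_3/w_i$ is an integer. Replace $a_i$ by $n_i$ copies of $\sqrt{N_3}\,a_i/n_i$. The columns become orthonormal, the range is still rational, and $\|AQ\|_1$ is multiplied by $\sqrt{N_3}$ for every $Q$. ∎

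### 4.2. Locking the subspace

Replace each row of $A$ by $s$ copies divided by $\sqrt s$, and call these copies a *class*. Proposition 4.3 remains true with rescaled constants, and we keep the notation $A\in\mathrm{St}(m,k)$. Let $\mathcal V$ be the set of nonzero $v\in\{0,\pm1\}^m$ that satisfy $A^\top v=0$ and have at least two zeros in each class.

We take $s\ge6$ so large that $\mathcal V$ spans $\ker A^\top$. This is possible because differences within a class belong to $\mathcal V$, and an integer relation among the original rows with coefficients of modulus at most $s-2$ is expressed by selecting that many copies of each row.

**Lemma 4.4.** *Let $\dot A\in\mathbb R^{m\times k}$, and for each $v\in\mathcal V$ let $\dot v\in\mathbb R^m$ be supported in $\operatorname{supp}v$. Suppose that, for $v,v'\in\mathcal V$,*

$$
A^\top\dot v+\dot A^\top v=0,\qquad\langle\dot v,v'\rangle+\langle v,\dot v'\rangle=0\ \text{ whenever }\langle v,v'\rangle=0.\tag{4.4}
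$$

*Then $\dot v\in\mathbb Rv$ for every $v$, and $\operatorname{range}\dot A\subset\operatorname{range}A$.*

*Proof.* Write $\dot v_i=v_ig_i(v)$ and $g_{ij}=g_i-g_j$ on $\operatorname{supp}v$. If $v\perp v'$ and their supports meet exactly in $\{i,j\}$, then (4.4) gives

$$
g_{ij}(v)=-g_{ij}(v').\tag{4.5}
$$

Consider first one class, with common row $a\ne0$. Put $b_i=\langle\dot A_i,a\rangle/\|a\|^2$, where $\dot A_i$ is row $i$. The first equation in (4.4) gives $g_{ij}(e_i-e_j)=b_j-b_i$. By (4.5), $g_{ij}(v)=b_i-b_j$ whenever $v_i=v_j\ne0$. Apply the second equation to $(1,1,-1,-1)$ and $(1,-1,1,-1)$, placed on any four indices of the class. It gives $b_1+b_4=b_2+b_3$. Exchanging the first two indices shows that $b$ is constant on the class. So $g_{ij}(v)=0$ when $v_i=v_j\ne0$. When $v_i=-v_j\ne0$, apply (4.5) with $v'=e_i+e_j-e_{i'}-e_{j'}$, where $i',j'$ are zeros of $v$ in the class. Thus $g(v)$ is constant on each class.

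Next take distinct indices $i,i_1,i_2,i_3$ in one class and $j_1,j_2,j_3$ in another. The three vectors

$$
(e_i-e_{i_1})+(e_{j_1}-e_{j_2}),\qquad(e_i-e_{i_2})+(e_{j_2}-e_{j_3}),\qquad(e_i-e_{i_3})+(e_{j_3}-e_{j_1})
$$

are pairwise orthogonal, and any two supports meet in one index of each class. By (4.5), the three differences of $g$ between the two classes have pairwise sums zero, so they vanish. Hence $g$ is constant on every sum of two differences from distinct classes.

For general $v$ and $i,j\in\operatorname{supp}v$ in distinct classes, apply (4.5) with $v'=v_i(e_i-e_{i'})-v_j(e_j-e_{j'})$, where $i',j'$ are zeros of $v$ in those classes. We obtain $\dot v\in\mathbb Rv$. Then $\dot A^\top v=0$ for all $v\in\mathcal V$, and $\mathcal V$ spans $\ker A^\top$. ∎

Let $M$ be a large perfect square, depending only on $A$, and put $\nu=M^{3/4}$. Let

$$
r\ge k+M|\mathcal V|,\qquad n\ge m+r\nu^2.\tag{4.6}
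$$

We build $Z\in\{0,\pm1\}^{n\times(r-k)}$ from the following rows.

- The first $m$ rows are the *core*. On them, the columns of $Z$ form $M$ copies of the family $\mathcal V$, followed by zero vectors.
- For each pair of distinct columns with cores $v,v'$, add $|\langle v,v'\rangle|$ *link rows*. Their only nonzero entries are $1$ and $-\operatorname{sign}\langle v,v'\rangle$, in these two columns. Each column now has at most $\gamma M$ nonzero entries, where $\gamma=m(|\mathcal V|+1)$.
- For each column add *private rows*, whose only nonzero entry is a $1$ in that column, until the column has $\nu^2$ nonzero entries. All remaining rows are zero.

Put $C_0=Z/\nu$, and let $\hat A$ be $A$ extended by zero rows. Then $X_0=[\hat A,C_0]\in\mathrm{St}(n,r)$. Define

$$
P=X_0X_0^\top,\qquad\mathcal O=\{[\hat AQ,C_0]:Q\in\mathrm O(k)\}.
$$

**Lemma 4.5.** *For large $M$, every minimizer of $\|\cdot\|_1$ on $X_0\mathrm O(r)$ belongs to $\mathcal O\mathcal P_r$.*

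*Proof.* Let $Q\in\mathrm O(r)$ have rows $Q^j$. Put $\delta_j=\|Q^j\|_1-1$ for $j>k$, and $\delta=\sum_{j>k}\delta_j$. By (2.4), the rows with $\delta_j<1/6$ have an entry of modulus above $5/6$, and these entries lie in distinct columns. Any other row is within $\ell_1$ distance $\delta_j+2\le13\delta_j$ of every coordinate vector. After multiplying $Q$ on the right by a signed permutation, we may thus assume $\|Q^j-e_j^\top\|_1\le13\delta_j$ for all $j>k$.

Partition $Q$ so that $Q_{11}$ is $k\times k$. By the polar decomposition, $Q_{11}$ is within $\|Q_{21}\|\le13\delta$ of some $Q_*\in\mathrm O(k)$. The part of column $j>k$ lying in $Q_{12}$ has norm at most $(1-Q_{jj}^2)^{1/2}\le13\delta_j$.

Compare $X_0Q$ with $[\hat AQ_*,C_0]$. On the rows that are not private, their $\ell_1$ distance is at most $13\delta(2\sqrt{mk}+\gamma M/\nu)$. On the private rows, the $\ell_1$ norm of $X_0Q$ is larger by at least $(\nu-\gamma M/\nu)\delta$. Since $\nu=M^{3/4}$, the second coefficient exceeds the first for large $M$. So a minimizer has $\delta=0$. ∎

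Let $\mathcal L$ be the linear space of matrices supported in $\operatorname{supp}Z$ in which the core of each column is a multiple of the corresponding core of $Z$. In $\mathcal L$, two columns that share no link row are automatically orthogonal. The remaining equations in $C^\top C=I$ have independent gradients at $C_0$. Indeed, in a vanishing linear combination the private rows eliminate the norm equations, and then the link rows eliminate the others. So $\mathcal L\cap\mathrm{St}(n,r-k)$ is a manifold near $C_0$, with tangent space $\{\dot C\in\mathcal L:C_0^\top\dot C\text{ skew}\}$.

If such a tangent vector satisfies $(I-P)\dot C=0$, then $\dot C=C_0\Theta$ with $\Theta$ skew, because $\hat A^\top\dot C=0$. The private rows force $\Theta$ to be diagonal, so $\dot C=0$. Hence $\psi(C)=\|(I-P)C\|^2$ has a nondegenerate minimum at $C_0$ on this manifold. Let $\mathcal C$ be a small closed chart ball around $C_0$ on which $\psi$ is strongly convex and all matrices have the signs of $Z$. Set

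$$
\mathcal A=\{[\hat AQ,C]:Q\in\mathrm O(k),\ C\in\mathcal C\}\subset\mathrm{St}(n,r).
$$

**Lemma 4.6.** *For large $M$ there is $c_1>0$ such that, for all $X\in\mathrm{St}(n,r)$ near $\mathcal O$ and any nearest point $X'\in\mathcal A$,*

$$
\|X\|_1\ge\|X'\|_1+c_1\|X-X'\|.
$$

*Proof.* Otherwise there is a sequence $X_i\to X_*=[\hat AQ,C_0]$ with $X_i\ne X_i'$ such that $(\|X_i\|_1-\|X_i'\|_1)/\|X_i-X_i'\|$ has a nonpositive limit. We may assume that $(X_i-X_i')/\|X_i-X_i'\|$ converges to $\xi=[\dot B,\dot C]$. This is a unit vector in $T_{X_*}$ orthogonal to $T_{X_*}\mathcal A$.

Let $\dot A$ be the core of $\dot B$. Let $\operatorname{off}(\xi)$ be the $\ell_1$ norm of the entries of $\dot B$ outside the core together with those of $\dot C$ outside $\operatorname{supp}Z$. Matrices in $\mathcal A$ vanish at all these positions. On $\operatorname{supp}Z$ the $\ell_1$ norm is locally linear, with derivative $\langle Z,\dot C\rangle=\nu\langle C_0,\dot C\rangle=0$. Therefore

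$$
\operatorname{off}(\xi)\le\|\dot A\|_1.\tag{4.7}
$$

Tangency makes $(AQ)^\top\dot A$ skew, and orthogonality to $T_{X_*}\mathcal A$ then gives $A^\top\dot A=0$.

Fix one of the $M$ copies of $\mathcal V$. For its column $j$ with core $v$, let $\dot v$ be $\nu$ times the restriction of $\dot C_j$ to $\operatorname{supp}v$. By Lemma 4.4 and linear algebra, $\|\dot A\|_1$ is at most a constant times the sum of the residuals of (4.4) at $(\dot AQ^\top,(\dot v))$. The constant depends only on $A$.

Tangency of $\xi$ gives

$$
\nu\hat A^\top\dot C_j+Q\dot B^\top Z_j=0,\qquad\nu\langle\dot C_j,Z_{j'}\rangle+\nu\langle Z_j,\dot C_{j'}\rangle=0.
$$

Columns with orthogonal cores share no link row. So these identities differ from (4.4) only by two kinds of terms: $\nu$ times entries of $\dot C_j$ or $\dot C_{j'}$ outside $\operatorname{supp}Z$, and rows of $\dot B$ outside the core that lie in $\operatorname{supp}Z_j$. Each column belongs to at most one copy, and each row outside the core meets at most two columns of $Z$. Summing over the copies gives

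$$
M\|\dot A\|_1\le\gamma_1\nu\operatorname{off}(\xi),
$$

where $\gamma_1$ depends only on $A$. For large $M$ we have $\gamma_1\nu/M<1$, so (4.7) forces $\operatorname{off}(\xi)=0$ and $\dot B=0$. Now (4.4) holds exactly in each copy, and Lemma 4.4 gives $\dot C\in\mathcal L$. Thus $\xi\in T_{X_*}\mathcal A$, a contradiction. ∎

**Theorem 4.7.** *Given $h$, there are $N$ and $\eta>0$ with the following property. For all $r\ge N$ and $n\ge Nr$ there are an orthogonal projector $P\in\mathbb R^{n\times n}$ of rank $r$, a smooth embedding $G:\mathcal B\to\mathrm O(r)$ and $c_0>0$ such that, whenever*

$$
0<\mu\le c_0,\qquad\|H+P\|\le c_0\mu,\tag{4.8}
$$

*there are $X_H\in\mathrm{St}(n,r)$, $f_H\in\mathbb R$ and $c,\delta>0$ for which $X(t):=X_HG(t)$ satisfies:*

*(i) $F(X(t))=f_H+\mu\eta h(t)$, and every entry of $X(t)$ is admissible;*

*(ii) for every $X\in\mathrm{St}(n,r)$ with $F(X)\le\min F+\delta$ there are $t\in\mathcal B$ and $\Sigma\in\mathcal P_r$ with*

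$$
F(X)\ge F(X(t))+c\|X\Sigma-X(t)\|^2.
$$

*Proof.* Fix $M$ as in Lemmas 4.5 and 4.6, and take $N$ so large that (4.6) holds. Write $H=-P+\mu E$, $\kappa=1/\mu$ and $\theta=\|(I-P)X\|$. Up to an additive constant, $F/\mu$ is

$$
\Phi(X)=\kappa\theta^2+\langle E,XX^\top-P\rangle+\|X\|_1.
$$

Let $a_*=\min_{\mathcal O}\|\cdot\|_1$, so that $\min\Phi\le a_*$. Consider any $X$ with $\Phi(X)\le a_*+c_0^2/\kappa$. Since $\|XX^\top-P\|=\sqrt2\,\theta$, the middle term has modulus at most $2c_0\theta\le\kappa\theta^2/2+2c_0^2/\kappa$. Hence

$$
\tfrac12\kappa\theta^2+\|X\|_1\le a_*+3c_0^2/\kappa.\tag{4.9}
$$

As $\kappa\ge1/c_0$, compactness and Lemma 4.5 show that $X$ is arbitrarily close to $\mathcal O\mathcal P_r$ when $c_0$ is small. After a signed permutation, Lemma 4.6 applies. Let $X'=[\hat AQ,C]$ be a nearest point of $\mathcal A$, and put $\zeta=\|X-X'\|$.

On $\mathcal C$ we have $\|C\|_1=\|C_0\|_1-\frac\nu2\|C-C_0\|^2$ and $\|C-C_0\|^2=O(\psi(C))$. Also $\psi(C)\le(\theta+\zeta)^2$. Thus $\|X\|_1\ge a_*+c_1\zeta-\gamma_2(\theta^2+\zeta^2)$, with $\gamma_2$ independent of $c_0$, $\mu$ and $H$. For small $c_0$, (4.9) gives

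$$
\tfrac14\kappa\theta^2+\tfrac12c_1\zeta\le3c_0^2/\kappa,\qquad\text{so}\qquad\kappa\theta\le4c_0,\quad\kappa\zeta\le6c_0^2/c_1.
$$

The quadratic parts of $\Phi(X)$ and $\Phi(X')$ therefore differ by

$$
\big|\langle(\kappa(I-P)+E)(X+X'),X-X'\rangle\big|\le\big(\kappa(2\theta+\zeta)+2c_0\big)\zeta\le\tfrac12c_1\zeta
$$

when $c_0$ is small. Lemma 4.6 now gives $\Phi(X)\ge\Phi(X')+\frac12c_1\zeta$.

On $\mathcal A$ the variables separate:

$$
\Phi([\hat AQ,C])=\|AQ\|_1+\big(\kappa\psi(C)+\langle E,CC^\top-C_0C_0^\top\rangle+\langle Z,C\rangle\big).
$$

For small $c_0$ the term in parentheses is strongly convex in the chart of $\mathcal C$. So it has a unique minimizer $C_H\in\mathcal C$, with quadratic growth. Put $X_H=[\hat A,C_H]$ and $G(t)=\operatorname{diag}(Q(t),I)$. Both assertions now follow from Proposition 4.3. ∎

## 5. Local duality gap and analysis of Riemannian ALM

From now on we apply Theorem 4.7 with $d=2$ and

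$$
p_0=-\tfrac12(t_1^2+t_2^2),\qquad p_1=t_1^2-t_2^2,\qquad p_2=2t_1t_2.
$$

Since $p_1^2+p_2^2=\|t\|^4$, we have $h(t)\ge\frac12\|t\|^2$. On the other hand $p_1$ and $p_2$ are harmonic, so no fixed combination of them compensates for $p_0$.

**Theorem 5.1.** *There is an absolute constant $N$ such that, for all $r\ge N$ and $n\ge Nr$, there are an orthogonal projector $P$ of rank $r$ and $c_0>0$ for which every instance (1.1) satisfying (4.8) has the following properties.*

*(i) The global minimizer $\bar X$ is unique up to $\mathcal P_r$. For some $c>0$, $F(X)\ge F(\bar X)+c\|X-\bar X\|^2$ near $\bar X$.*

*(ii) For every neighborhood $\mathcal U$ of $\bar X$ in $\mathrm{St}(n,r)$ and every $\rho_0>0$ there is $c>0$ such that*

$$
\frac c\rho\le F(\bar X)-\sup_y\inf_{X\in\mathcal U}l^\rho(X,y)\le\frac{nr\mu^2}{2\rho}\qquad\forall\,\rho\ge\rho_0.\tag{5.1}
$$

*(iii) The gap in (5.1) remains positive for every $\rho>0$ if $\frac12\|u\|^2$ in (1.2) is replaced by any function $\sigma(u)=o(\|u\|)$ as $u\to0$.*

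*In particular, manifold variational sufficiency fails at $\bar X$ for every multiplier and every retraction.*

*Proof.* Put $\bar X=X(0)$ and $\bar F=F(\bar X)$. By Theorem 4.7, each nearly optimal $X$ satisfies

$$
F(X)-\bar F\ge\tfrac12\mu\eta\|t\|^2+c\|X\Sigma-X(t)\|^2\ge c'\|X\Sigma-\bar X\|^2
$$

for some $t$ and $\Sigma$. This proves (i).

Let $S=\operatorname{supp}\bar X$. By admissibility, the part of $X(t)$ outside $S$ is

$$
X(t)_{S^c}=p_1(t)E_1+p_2(t)E_2,\tag{5.2}
$$

where $E_1,E_2$ are constant matrices with disjoint supports. The function

$$
\operatorname{tr}(X(t)^\top HX(t))+\mu\|X(t)_S\|_1=\bar F+\mu\eta p_0(t)+\mu\sum_{i=1}^2(\eta-\|E_i\|_1)|p_i(t)|
$$

is smooth near $0$. As $|p_1|$ and $|p_2|$ have kinks on different lines, $\|E_i\|_1=\eta$. With $\beta=\mu\eta/2$ we obtain

$$
\operatorname{tr}(X(t)^\top HX(t))+\mu\|X(t)_S\|_1=\bar F-\beta\|t\|^2.\tag{5.3}
$$

It follows from (5.2) and (5.3) that, for small $s>0$,

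$$
\varphi\big(X(\sqrt s,0),-sE_1\big)=\varphi\big(X(0,\sqrt s),sE_1\big)=\bar F-\beta s.\tag{5.4}
$$

For any $y$, one of the perturbations $u=\pm sE_1$ has $\langle y,u\rangle\ge0$. Hence

$$
\inf_{X\in\mathcal U}l^\rho(X,y)\le\bar F-\beta s+\tfrac12\rho s^2\|E_1\|^2
$$

whenever both points in (5.4) lie in $\mathcal U$. Take $s=s_0/\rho$, where $s_0\le\beta/\|E_1\|^2$ is so small that this holds for all $\rho\ge\rho_0$. This gives the lower bound in (5.1) with $c=\beta s_0/2$. The upper bound follows from (2.1) with $y=0$. For (iii), the last term in the display becomes $\rho\cdot o(s)$, uniformly in $y$. ∎

*Remark 5.2.* Adding a multiple of $I$ to $H$ changes $F$ by a constant. So Theorem 5.1 applies to sparse PCA with any covariance matrix within $c_0\mu$ of $I+P$. For fixed $\mu\le c_0$ and independent Gaussian samples with covariance $I+P$, it applies with probability tending to one as the sample size grows.

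*Remark 5.3.* At a local minimizer of a lower semicontinuous semialgebraic function, quadratic growth is equivalent to strong metric subregularity of the subdifferential [6]. Thus $\|X-\bar X\|\le C\operatorname{dist}(0,\partial F(X))$ near $\bar X$, where $\partial F(X)=\Pi_X(2HX+\mu\partial\|X\|_1)$. In particular $\bar X$ is an isolated stationary point. For $y\in\mu\partial\|X\|_1$ we also have

$$
F(X)-\bar F\le L(X,y)-L(\bar X,y)\le\|\Pi_X(2HX+y)\|\,\|X-\bar X\|+C\|X-\bar X\|^2.
$$

So $F(X)-\bar F\le C'\operatorname{dist}^2(0,\partial F(X))$, which is the Kurdyka–Łojasiewicz inequality with exponent $1/2$.

We now turn to (1.3). Call a neighborhood $\mathcal U$ of $\bar X$ *small* if, on $\mathcal U$, the entries indexed by $S$ keep their signs and are bounded away from zero. We assume

$$
\inf_k\rho_k>0,\qquad\inf_k\tilde\rho_k/\rho_k>0,\tag{5.5}
$$

and that $X^{k+1}\in\mathcal U$ is computed with the accuracy

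$$
\rho_k\Big[l^{\rho_k}(X^{k+1},y^k)-\inf_{\mathcal U}l^{\rho_k}(\cdot,y^k)\Big]\to0.\tag{5.6}
$$

These conditions cover exact minimization with the classical step $\tilde\rho_k=\rho_k$. They also cover the scheme of [20, Section 5], with nondecreasing $\rho_k$, steps $\tilde\rho_k=\rho_k-\bar\rho>0$ and any of the criteria (5.7) there.

**Theorem 5.4.** *Consider an instance from Theorem 5.1 and a small neighborhood $\mathcal U$ of $\bar X$. Run (1.3) from any $y^0$ under (5.5) and (5.6). Then there is $c>0$ such that, for all large $k$,*

$$
\|y^{k+1}-y^k\|\ge c,\qquad\|X^{k+1}-\bar X\|\ge c/\rho_k.
$$

*Thus $\{y^k\}$ does not converge, even if $\rho_k\to\infty$. If $\{\rho_k\}$ is bounded, then $\bar X$ is not an accumulation point of $\{X^k\}$.*

*Proof.* By (5.1) and (5.6), there is $c>0$ such that

$$
l^{\rho_k}(X^{k+1},y^k)\le\bar F-c/\rho_k\tag{5.7}
$$

for large $k$. Let $\hat y^k$ be the maximizer in (2.1) at $(X^{k+1},y^k)$, and put $w_k=\|\hat y^k-y^k\|$. The inclusion in (2.2) gives $L(X^{k+1},\hat y^k)\ge F(X^{k+1})-2\mu\sqrt{nr}\,w_k/\rho_k$. Since $F\ge\bar F$, (2.1) and (5.7) yield

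$$
2\mu\sqrt{nr}\,w_k+\tfrac12w_k^2\ge c.
$$

Now $y^{k+1}-y^k=\theta_k(\hat y^k-y^k)$, where $\theta_k=\tilde\rho_k/\rho_k\in[\theta,1]$ for some $\theta>0$. This proves the first bound.

Let $\mathcal Y=\mu\partial\|\bar X\|_1$. We claim that

$$
\operatorname{dist}(y^k,\mathcal Y)\to0.\tag{5.8}
$$

The distance of $y^k$ to the box $\{\|y\|_\infty\le\mu\}$ contracts by the factor $1-\theta$ or better at each step. If $\bar X_{ij}>0$, then $\rho_kX^{k+1}_{ij}\ge a$ for some $a>0$, so $\hat y^k_{ij}\ge\min(\mu,y^k_{ij}+a)$. The deficit $d_k=\max(\mu-y^k_{ij},0)$ then satisfies $d_{k+1}\le d_k-\theta\min(d_k,a)$ and tends to zero. Negative entries are treated in the same way. This proves (5.8), using only (5.5) and $X^{k+1}\in\mathcal U$.

Insert into (2.1) the point $z\in\mathcal Y$ nearest to $y^k$. As $L(\bar X,z)=\bar F$,

$$
l^{\rho_k}(X^{k+1},y^k)\ge\bar F-C\|X^{k+1}-\bar X\|-\frac{\operatorname{dist}^2(y^k,\mathcal Y)}{2\rho_k}.
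$$

Together with (5.7) and (5.8), this gives the second bound. ∎

## 6. Second-order behavior of the RALM subproblem

One might try to avoid (5.7) by accepting any local minimizer of the subproblem. This does not restore convergence. The generalized Hessians at the solution also fail to be positive semidefinite.

**Theorem 6.1.** *Consider an instance from Theorem 5.1, and let $\rho_0>0$. There is $c>0$ such that the following hold for all $\rho\ge\rho_0$.*

*(i) If $\operatorname{dist}(y,\mathcal Y)\le c$, then $l^\rho(\cdot,y)$ has no local minimizer on $\mathrm{St}(n,r)$ within distance $c/\sqrt\rho$ of $\bar X$.*

*(ii) For every multiplier $y$ at $\bar X$, every element of the generalized Hessian of $l^\rho(\cdot,y)$ at $\bar X$ has an eigenvalue at most $-c$.*

*Proof.* By (5.2) and (5.3), every $z\in\mathcal Y$ satisfies, near $t=0$,

$$
L(X(t),z)=\bar F-\beta\|t\|^2+p_1(t)\langle z,E_1\rangle+p_2(t)\langle z,E_2\rangle.\tag{6.1}
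$$

Its Laplacian in $t$ is $-4\beta$, whatever $z$ is.

(i) Let $\|X-\bar X\|\le c/\sqrt\rho$. For small $c$, the entries of $y+\rho X$ on $S$ have the signs of $\bar X$ and modulus greater than $\mu$. So $\hat y\in\mathcal Y$, and the clipping is locally constant on $S$. Clipping is 1-Lipschitz, so (2.2) gives, for $X'$ near $X$,

$$
l^\rho(X',y)-l^\rho(X,y)\le L(X',\hat y)-L(X,\hat y)+\frac\rho2\|(X'-X)_{S^c}\|^2.
$$

Substitute $X'=XG(0)^\top G(t)$, and call the right side $b(t)$. This function is smooth and $b(0)=0$. By (5.2), the first derivatives of $X(t)_{S^c}$ vanish at $0$. Together with (6.1), this shows that the Laplacian of $b$ at $0$ is at most

$$
-4\beta+C\|X-\bar X\|+C\rho\|X-\bar X\|^2,
$$

with $C$ independent of $\rho$ and $y$. This is negative for small $c$. Hence $b$ takes negative values arbitrarily near $0$, and $X$ is not a local minimizer.

(ii) By (2.2), each generalized Hessian has the quadratic form $q(\xi,\xi)+\rho\sum_{(i,j)\notin S}\theta_{ij}\xi_{ij}^2$ with $\theta_{ij}\in[0,1]$. The nonzero tangent vectors $\xi_a=\partial_{t_a}X(0)$, $a=1,2$, are supported in $S$. Since $\bar X$ is a critical point of $L(\cdot,y)$, (6.1) gives $q(\xi_1,\xi_1)+q(\xi_2,\xi_2)=-4\beta$. ∎

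**Corollary 6.2.** *In Theorem 5.4, replace (5.6) by the requirement that $X^{k+1}\in\mathcal U$ be a local minimizer of $l^{\rho_k}(\cdot,y^k)$ on $\mathrm{St}(n,r)$. Then $\|X^{k+1}-\bar X\|\ge c/\sqrt{\rho_k}$ for some $c>0$ and all large $k$.*

*Proof.* Combine (5.8) with Theorem 6.1(i). ∎

## 7. Conclusion

For generic $H$, strong variational sufficiency at a local minimizer of (1.1) is decided by the rotation problem, and it holds for some multiplier when $r\le3$. When $r$ and $n/r$ are large, the zero pattern of a solution can hold a degenerate rotation problem in place on an open set of data. The global minimizer can then have quadratic growth and still admit no local augmented Lagrangian saddle point. On these instances the RALM needs unbounded penalties to reach the solution whenever its subproblems are minimized near it.

Several questions remain. The construction uses far more than $10^4$ columns, and the smallest $r$ for which Corollary 3.3 fails is unknown. Neither result decides the conjecture of [20] for the particular free-electron Hamiltonian. Finally, Theorem 5.4 and Corollary 6.2 do not cover inner solvers that stop at saddle points, or single-loop splitting methods.
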